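# Irreversibility and the Limits of PID Accelerated Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback controllers provably accelerate Value Iteration (VI) when it evaluates a reversible Markov chain. Most chains are irreversible, however, and the usual goal is optimal control. We determine how much acceleration survives in terms of the horizon $H$ and a number $\tau\in[0,1]$ that measures the violation of Kolmogorov's cycle criterion. For policy evaluation, a PD controller with explicit gains attains the exact minimax rate, with a finite-time bound independent of the number of states. For control, fixed gains undergo a phase transition near $\tau=H^{-1/2}$. Below it, PD VI converges globally in $\tilde O(\sqrt H)$ iterations. A polylogarithmic factor above it, every fixed linear controller with scalar gains that beats VI at evaluation by a constant factor has a divergent trajectory on some control problem. This holds for controllers of every order. Acceleration is nevertheless possible: PD VI with an anchor that is occasionally reset solves the control problem in $\tilde O(\sqrt H+\tau H)$ backups, which matches our lower bound up to logarithms.

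## 1 Introduction

Solving a discounted Markov Decision Process (MDP) by Value Iteration (VI) takes on the order of $H=1/(1-\gamma)$ Bellman backups per digit of accuracy. Farahmand and Ghavamzadeh [2021] proposed to lower this cost by feeding the Bellman residual through a Proportional-Integral-Derivative (PID) controller. They proved that suitable PD gains reduce $H$ to $\sqrt H$ for the policy evaluation (PE) problem on a reversible chain.

That guarantee leaves out most problems of interest, and their appendices raise three questions. What are the best gains for a larger class of chains? Does the acceleration carry over to control, where the greedy policy switches the dynamics? And is it true, as they conjecture, that no single controller accelerates every MDP?

We address these questions through one parameter, the irreversibility $\tau$ (Section 2). Reversible chains have $\tau=0$, and every MDP has $\tau\le1$. The table gives the worst-case number of backups, up to factors logarithmic in $H$ and in the smallest mass of a reference distribution.

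| | $\tau\le c/\sqrt H$ | $\tau\ge \log^4H/\sqrt H$ |
|---|---|---|
| PE, best fixed controller | $\sqrt H$ | $\tau H$ |
| Control, best globally convergent fixed controller | $\sqrt H$ | $H$ |
| Control, anchored PD VI | $\sqrt H$ | $\tau H$ |

Section 3 treats PE and proves a lower bound that also covers adaptive gains. Section 4 shows that the corresponding acceleration is impossible in control for every fixed controller. This establishes the conjecture in a strong form, since it holds on nearly reversible MDPs in which the controller accelerates the evaluation of every policy. Section 5 recovers the lost acceleration by resetting the controller. The proofs are in the appendices.

## 2 Irreversibility of an MDP

We consider an MDP with finite state and action spaces $\mathcal X$ and $\mathcal A$, transition kernel $\mathcal P$, reward $r$, and discount factor $\gamma\in(0,1)$. Its Bellman operators are $T^\pi V=r^\pi+\gamma\mathcal P^\pi V$ and
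$$(T^*V)(x)=\max_a\Big\{r(x,a)+\gamma\sum_y\mathcal P(y|x,a)V(y)\Big\},$$
with fixed points $V^\pi$ and $V^*$. We write $\mathrm{BR}(V)=TV-V$, where $T=T^\pi$ for PE and $T=T^*$ for control. The substitution $Q=r+\gamma\mathcal PV$ turns our iterations into their action-value versions.

For any $V,V'$ there is a stochastic policy $\pi$ such that
$$T^*V-T^*V'=\gamma\mathcal P^\pi(V-V').\tag{1}$$
Indeed, at each state the left side lies between the values that the right side takes for the greedy actions of $V'$ and of $V$.

PD VI is the iteration
$$V_{k+1}=V_k+\kappa_p\mathrm{BR}(V_k)+\kappa_d(V_k-V_{k-1}),\qquad V_{-1}=V_0.$$

**Definition.** Let $\tau\in[0,1]$ and $b=\frac{1-\tau}{1+\tau}$. An MDP has *irreversibility at most $\tau$*, with reference distribution $\mu>0$, if
$$\mu(y)\mathcal P(x|y,a')\ \ge\ b\,\mu(x)\mathcal P(y|x,a)\qquad\text{for all }x\ne y\text{ and all }a,a'.\tag{2}$$

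A Markov chain is an MDP with one action. If an MDP satisfies (2), so does each $\mathcal P^\pi$. The distribution $\mu$ need not be stationary, and our algorithms do not need to know it. We write $\mu_{\min}=\min_x\mu(x)$ and $\|f\|_{p,\mu}=(\sum_x\mu(x)|f(x)|^p)^{1/p}$.

For an irreducible chain and $b>0$, a suitable $\mu$ exists exactly when reversing any cycle of length $n$ multiplies its probability by at least $b^n$. Necessity follows by multiplying (2) around the cycle. For sufficiency, give each transition $x\to y$ the length $\log\frac{\mathcal P(x|y)}{b\,\mathcal P(y|x)}$. No cycle has negative length, so we may take $\log\mu(x)$ to be the shortest distance from $x$ to a fixed state, and normalize. At $\tau=0$ this is Kolmogorov's criterion for reversibility.

The basic example is the *chain walk* $W_{\tau,d}$ on $\mathbb Z_d$, $d\ge3$. It moves left with probability $\frac{1+\tau}2$ and right with probability $\frac{1-\tau}2$, and it satisfies (2) with uniform $\mu$. Another example is a diffusion with constant isotropic noise and bounded controlled drift. Its nearest-neighbour discretization on a periodic grid has $\tau$ of the order of the mesh size.

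## 3 The Error Dynamics for Policy Evaluation

Define the gains and the rate
$$\kappa_p=\frac{2}{1+\sqrt{1-(1-\tau^2)\gamma^2}},\qquad \kappa_d=\kappa_p-1,\qquad \gamma_\tau=\frac{1+\tau}{2}\,\gamma\kappa_p.\tag{3}$$
At $\tau=0$ these are the values of Farahmand and Ghavamzadeh [2021, Proposition 6]. At $\tau=1$ they give conventional VI. Direct calculation shows that
$$\gamma\kappa_p=(1+b)\gamma_\tau,\qquad\kappa_d=b\gamma_\tau^2,\qquad \frac{1+\gamma_\tau}{1-\gamma_\tau}=\tau(H-1)+\sqrt{\tau^2(H-1)^2+2H-1}.\tag{4}$$
The effective horizon $1/(1-\gamma_\tau)$ is therefore $\Theta(\sqrt H+\tau H)$.

**Theorem 1 (PD VI for irreversible chains).** *If $\mathcal P^\pi$ satisfies (2), then PD VI with the gains (3) satisfies*
$$\|V_k-V^\pi\|_{2,\mu}\le4(k+2)^2\,\gamma_\tau^k\,\|V_0-V^\pi\|_\infty\qquad\text{for all }k\ge0.$$

Multiplying the right side by $\mu_{\min}^{-1/2}$ gives a bound in the supremum norm. Because $\mathcal P^\pi$ need not be normal, its eigenvalues alone do not give such a bound. We use the following estimate, in which $E_\tau$ is the filled ellipse bounded by the curve $\cos\phi+\mathrm i\tau\sin\phi$.

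**Proposition 2 (Resolvent bound).** *If a chain $P$ satisfies (2) and $\lambda\notin E_\tau$, then $\lambda\mathbf I-P$ is invertible, and for all $f:\mathcal X\to\mathbb C$,*
$$\|(\lambda\mathbf I-P)^{-1}f\|_{2,\mu}\le\frac{\|f\|_\infty}{\operatorname{dist}(\lambda,E_\tau)}.$$

The rate $\gamma_\tau$ cannot be improved by gain adaptation. Call a method *residual-driven* if, started at $V_0=0$, it keeps $V_k(x)=0$ unless $\mathrm{BR}(V_j)(x)\ne0$ for some $j<k$. This includes PID VI with adaptive or state-dependent gains, Anderson acceleration, and the algorithm of Section 5.

**Proposition 3 (Lower bound).** *Let $d\ge2k+1$, and give $W_{\tau,d}$ the reward $1$ at state $0$ and $0$ elsewhere. Every residual-driven method started at $V_0=0$ has*
$$\|V_k-V^\pi\|_\infty\ge\gamma_\tau^k\,\|V_0-V^\pi\|_\infty.$$

For $d=2k+1$, the upper and lower bounds differ by a factor polynomial in $k$. In this sense $\gamma_\tau$ is the exact minimax rate.

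## 4 Fixed Gains for Control

A *fixed controller* is an iteration
$$\sum_{j=0}^nA_jV_{k+j}=\sum_{j=0}^{n-1}B_j\,\mathrm{BR}(V_{k+j})\tag{5}$$
with real scalar coefficients. We put $A(z)=\sum_jA_jz^j$ and $B(z)=\sum_jB_jz^j$. We require $A_n=1$, and also $A(1)=0$, which makes the true value function an equilibrium. The order $n$ and the coefficients may depend arbitrarily on $\gamma$ and $\tau$.

PID VI with scalar gains and integrator parameters $\alpha,\beta$ is the case
$$A(z)=(z-1)(z-\kappa_d)(z-\beta),\qquad B(z)=z\,[\kappa_p(z-\beta)+\alpha\kappa_Iz],$$
with the common factor $z-\beta$ cancelled when $\beta\kappa_I=0$.

The *PE rate* of (5) on a chain is the spectral radius of its error dynamics. This is the largest modulus of a root of $A+(1-\gamma\lambda)B$, as $\lambda$ ranges over the eigenvalues of the chain.

**Theorem 4 (Acceleration implies divergence).** *For every $\varepsilon>0$ there is $H_0$ such that the following holds whenever $H\ge H_0$ and $H^{-1/2}\log^4H\le\tau<1$. Suppose that a fixed controller has PE rate at most $1-(1+\varepsilon)/H$ on $W_{\tau,d}$ for every $d$. Then there is a transition kernel such that:*

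1. *It has at most $H^5$ states and actions, and it satisfies (2) with $\log(1/\mu_{\min})\le\log^5H$.*
2. *The controller has PE rate at most $1-(1+\varepsilon)/H$ for every stationary policy.*
3. *For every reward function, the control iteration (5) has a trajectory with $\|V_k\|_\infty\ge(1+1/H)^k$ for all $k$.*

Thus a fixed controller that converges globally on all MDPs of irreversibility at most $\tau$ has worst-case rate at least $1-(1+o(1))/H$. To first order, that is the rate of conventional VI.

The instability comes from frequency conversion. A controller that accelerates must amplify oscillations of some frequency as they travel along a strongly biased reversible path. Condition (2) lets us close this path into a loop, but only through a long return path that damps those oscillations. This is why every fixed policy is stable. The maximum over actions can convert the oscillation to a second frequency that survives the return path, and then convert it back.

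**Remark 1.** The divergent trajectory starts from specially chosen $V_0,\dots,V_{n-1}$. Theorem 4 therefore rules out global stability, and with it any certificate based on the joint spectral radius. We do not claim divergence when the controller starts with empty memory. Matrix gains are not covered.

The counterexample uses small transition probabilities. Without them, the gains (3) retain their rate in control.

**Proposition 5.** *Suppose that there is a symmetric relation $\sim$ on $\mathcal X$, with loops allowed, such that for every action, $\mathcal P(y|x,a)\ge\frac{1-\tau}2$ if $x\sim y$ and $\mathcal P(y|x,a)=0$ otherwise. Then PD VI for control with the gains (3) satisfies*
$$\|V_k-V^*\|_\infty\le(2k+1)\,\gamma_\tau^k\,\|V_0-V^*\|_\infty.$$

By Proposition 3, this rate is optimal for the class. With $\tau=0.8$, the class contains the two-action chain walk used in the experiments of Farahmand and Ghavamzadeh [2021].

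## 5 Anchored PD Value Iteration

To prevent the instability, we let oscillations die out before they can travel around the loop. We pull the iterate towards a frozen anchor $\bar V$, which shortens the horizon enough for PD VI to be stable. Once the iterate has settled, we move the anchor and clear the controller's memory.

The method works under a condition weaker than (2), which also permits rare one-way transitions. For a distribution $\mu>0$, let
$$\xi(x,y)=\max_{a,a'}\Big|\sqrt{\mu(x)\mathcal P(y|x,a)}-\sqrt{\mu(y)\mathcal P(x|y,a')}\Big|,$$
and assume that
$$\sum_{y\ne x}\xi(x,y)^2\le\Delta^2\mu(x)\qquad\text{for all }x.\tag{6}$$
Under (2) with $\tau<1$, we have $\xi(x,y)\le(b^{-1/2}-1)b^{-1/2}\sqrt{\mu(x)\mathcal P(y|x,a_0)}$ for any fixed action $a_0$. Hence (6) holds with $\Delta=b^{-1}-1=2\tau/(1-\tau)$.

**Algorithm 1** (Anchored PD VI). The inputs are $\gamma$, a bound $\Delta\le1/25$, and an initial anchor $\bar V$. Set
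$$\theta=256\Delta^2,\qquad\gamma'=\frac{3\gamma(1-\theta)}{1+2\gamma},\qquad\nu=1-\gamma',\qquad\kappa=\frac2{1+\sqrt{1-\gamma'^2}},$$
and repeat the following round.

1. Define $SV=\theta\bar V+(1-\theta)\dfrac{2\gamma V+T^*V}{1+2\gamma}$, and set $V_{-1}=V_0=\bar V$.
2. Iterate $V_{k+1}=\kappa SV_k-(\kappa-1)V_{k-1}$ until $\|SV_k-V_k\|_\infty\le\frac{\nu}{48H}\|S\bar V-\bar V\|_\infty$.
3. Set $\bar V\leftarrow V_k$.

**Theorem 6 (Acceleration for control).** *Suppose that (6) holds with $\Delta\le1/25$, and let $0<\epsilon\le1/2$. From any initial anchor, Algorithm 1 reduces $\|\bar V-V^*\|_\infty$ by the factor $\epsilon$ within*
$$O\Big(\big(\sqrt H+\Delta H\big)\,\log\frac{2H}{\mu_{\min}}\,\log\frac1\epsilon\Big)$$
*applications of $T^*$.*

*If $\Delta\le1/(28\sqrt H)$, no anchor is needed. With $\theta=0$, the recursion in step 2 is a fixed PD controller, and*
$$\|V_k-V^*\|_{2,\mu}\le2(k+1)\,e^{-k/(7\sqrt H)}\,\|V_0-V^*\|_{2,\mu}.$$

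Algorithm 1 applies whenever $\tau\le1/51$. For larger $\tau$, conventional VI already takes $O(\tau H\log\frac1\epsilon)$ backups. Control therefore costs $\tilde O(\sqrt H+\tau H)$ backups for every $\tau$, matching Proposition 3. At $\tau=H^{-1/2}\log^4H$, the MDPs of Theorem 4 are solved in $O(\sqrt H\log^9H\log\frac1\epsilon)$ backups.

Some dependence on $\mu_{\min}$ is necessary. A strongly biased walk on a long path is reversible, yet the proof of Proposition 3 applies to it.

## 6 Related Work

Goyal and Grand-Clément [2023] also accelerate PE for reversible chains. They and Lee and Ryu [2023] prove lower bounds for unrestricted MDPs by the propagation argument that we adapt in Proposition 3. That argument already rules out a uniform improvement of the rate at $\tau=1$. Akian et al. [2022] characterize complex spectra that permit Nesterov acceleration, and describe convergence for large classes of control problems as open. Lee [2026] shows that sufficiently small momentum helps in control under a gap assumption on a projected joint spectral radius.

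Uhl and Seifert [2019] conjectured that the cycle condition confines the eigenvalues to $E_\tau$, and Kolchinsky et al. [2026] gave a proof. Combined with the classical theory of iterations on ellipses [Manteuffel, 1977], their result yields the *asymptotic* rate in Theorem 1. What we add for PE is the resolvent estimate and the resulting finite-time bound. The usual Hilbert-space numerical range can leave $E_\tau$ [Xu et al., 2025], so our proof uses a different $L^p$ space for each tangent of the ellipse. Estimating $L^p$ numerical ranges by two-point inequalities is an established technique for symmetric semigroups [Liskevich and Perelmuter, 1995].

The heavy-ball method can cycle on smooth strongly convex functions [Lessard et al., 2016, Goujaud et al., 2023]. Our use of roots of unity follows the latter work. In that setting other fixed methods do accelerate, whereas Theorem 4 excludes all of them. Bounding the performance of all linear controllers by conformal mapping goes back to Tannenbaum [1980]. Khargonekar et al. [1985] showed that periodic controllers can outperform time-invariant ones.

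The outer loop of Algorithm 1 is a proximal point iteration [Rockafellar, 1976]. De La Vega and Farahmand [2026] use the same outer loop and solve its subproblems with a surrogate model, while Algorithm 1 uses only $T^*$. The change of variables in Proposition 5 is related to lifted Markov chains [Diaconis et al., 2000] and relaxation schemes [Jin and Xin, 1995].

## 7 Conclusion

For residual-driven methods, evaluation and control both cost $\sqrt H+\tau H$ backups, up to logarithms. Fixed gains achieve this for evaluation at every $\tau$, but for control only up to $\tau\approx H^{-1/2}$. Beyond that point, a method that is accelerated and globally convergent on the whole class must leave the family (5), and resetting an anchor is enough. The exact minimax rate for control under (2), without logarithmic slack, remains open.

## A Policy Evaluation: Proofs

*Proof of Proposition 2.* For $\tau=1$, use the Neumann series in the supremum norm. Let $\tau<1$. For a unit complex number $\omega=\omega_1+\mathrm i\omega_2$, put
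$$h=\max_{z\in E_\tau}\operatorname{Re}(\bar\omega z)=\sqrt{\omega_1^2+\tau^2\omega_2^2}.$$
Assume $0<h<1$, which excludes only finitely many $\omega$, and set
$$p=\frac2{1-h^2},\qquad\text{so that}\qquad p-2=\frac{2h^2}{\omega_2^2(1-\tau^2)}.$$
We claim that for all $u:\mathcal X\to\mathbb C$,
$$\operatorname{Re}\Big[\bar\omega\sum_{x,y}\mu(x)P(y|x)\,|u_x|^{p-2}\bar u_xu_y\Big]\le h\sum_{x,y}\mu(x)P(y|x)\,|u_x|^p.\tag{7}$$

The diagonal terms satisfy (7) because $\omega_1\le h$. We check the remaining terms one unordered pair $\{x,y\}$ at a time. We may assume that $u_xu_y\ne0$ and, by (2), that both transition probabilities are positive. Put
$$J=\mu(x)P(y|x)|u_x|^{p-1}|u_y|,\qquad J'=\mu(y)P(x|y)|u_y|^{p-1}|u_x|,$$
and label the pair so that $J\ge J'$. Let
$$t=\frac{J-J'}{J+J'}\in[0,1),\qquad s=\log\frac{|u_x|}{|u_y|},\qquad\phi=\arg\frac{u_y}{u_x}.$$
After division by $J+J'$, the pair contributes
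$$\omega_1\cos\phi+\omega_2t\sin\phi\le\sqrt{\omega_1^2+\omega_2^2t^2}$$
to the left side of (7). It contributes $h(Je^s+J'e^{-s})/(J+J')\ge h(1+ts)$ to the right side.

By (2), $J/J'\le b^{-1}e^{(p-2)s}$. Taking logarithms and using the convexity of $\operatorname{artanh}$ on $[0,1)$, we get
$$(p-2)s\ge2(\operatorname{artanh}t-\operatorname{artanh}\tau)\ge\frac{2(t-\tau)}{1-\tau^2}.$$
Thus $s\ge\omega_2^2(t-\tau)/h^2$. Since $2t(t-\tau)\ge t^2-\tau^2$,
$$h(1+ts)\ge h+\frac{\omega_2^2(t^2-\tau^2)}{2h}\ge\sqrt{h^2+\omega_2^2(t^2-\tau^2)}=\sqrt{\omega_1^2+\omega_2^2t^2}.$$
This proves (7).

Now let $f=(\lambda\mathbf I-P)u$. By (7) and Hölder's inequality,
$$(\operatorname{Re}(\bar\omega\lambda)-h)\|u\|_{p,\mu}^p\le\|u\|_{p,\mu}^{p-1}\|f\|_{p,\mu}.$$
As $p\ge2$, it follows that $(\operatorname{Re}(\bar\omega\lambda)-h)\|u\|_{2,\mu}\le\|f\|_\infty$. By continuity this holds for every $\omega$. Since $E_\tau$ is convex, the maximum of $\operatorname{Re}(\bar\omega\lambda)-h$ over $\omega$ is $\operatorname{dist}(\lambda,E_\tau)$. This gives both injectivity and the bound. □

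We will use the Joukowski map $\psi(w)=(w+b/w)/(1+b)$. It maps the unit circle onto the boundary of $E_\tau$, and maps $\{|w|>1\}$ conformally onto the complement of $E_\tau$.

*Proof of Theorem 1.* Let $f_k=(V_k-V^\pi)/\gamma_\tau^k$. By (3) and (4),
$$f_{k+1}=(1+b)\mathcal P^\pi f_k-bf_{k-1},\qquad f_{-1}=\gamma_\tau f_0.\tag{8}$$
For large $|w|$, the generating function of this sequence is
$$\sum_{k\ge0}f_kw^{-k-1}=\frac{1-b\gamma_\tau/w}{1+b}\,\big(\psi(w)\mathbf I-\mathcal P^\pi\big)^{-1}f_0.$$
By Proposition 2, the right side is analytic on $|w|>1$. For $|w|=s>1$ and $|v|=1$,
$$(1+b)|\psi(w)-\psi(v)|=|w-v|\,\Big|1-\frac b{wv}\Big|\ge\frac{(s-1)^2}s.$$
Proposition 2 and Cauchy's estimate now give
$$\|f_k\|_{2,\mu}\le\frac{2s^{k+2}}{(s-1)^2}\|f_0\|_\infty.$$
Take $s=1+2/(k+2)$ and use $e^2/2<4$. □

*Proof of Proposition 3.* By induction, $V_k$ vanishes at every state whose distance from $0$ is at least $k$. In particular, $V_k(k)=0$.

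Let $N$ be the hitting time of $0$. Then $V^\pi(x)=\mathbb E_x[\gamma^N]V^\pi(0)$, so $\|V^\pi\|_\infty=V^\pi(0)$. Lifting the walk to a walk $(X_t)$ on $\mathbb Z$ can only increase $N$. By (3) and (4), $\gamma^t\gamma_\tau^{X_t}$ is a martingale. Started at $X_0=k$, it is at most $\gamma^t$ until the walk hits $0$. Optional stopping gives $\mathbb E_k[\gamma^N]=\gamma_\tau^k$ on $\mathbb Z$. Hence $V^\pi(k)\ge\gamma_\tau^k\|V^\pi\|_\infty$. □

## B Divergence of Fixed Controllers: Proof of Theorem 4

Asymptotic notation refers to $H\to\infty$ with $\varepsilon$ fixed. It is uniform in $\tau$ and in the controller. Put
$$L=\log H,\quad K=4+\frac3\varepsilon,\quad \varrho=1-\frac{1+\varepsilon}H,\quad R=1+\frac1H,\quad z_0=1+\frac KH.$$

We use two standard forms of Harnack's inequality. Let $F$ be analytic on $\{|z|>s\}\cup\{\infty\}$, with $\operatorname{Re}F\ge0$ and $F(\infty)=1$. Then
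$$|F(z)|\le\frac{|z|+s}{|z|-s},\qquad\qquad \operatorname{Re}F(x')\ge\frac{x-s}{x'-s}\operatorname{Re}F(x)\quad(s<x<x').\tag{9}$$

### B.1 The transfer function

Let $D=A+(1-\gamma)B$ and $\Phi=\gamma B/D$, so that
$$A+(1-\gamma\lambda)B=D\cdot\big(1+(1-\lambda)\Phi\big).$$
The hypothesis at $\lambda=1$ shows that $D$ has no zero with $|z|>\varrho$. Hence $\Phi$ is analytic on $\Omega=\{|z|>\varrho\}\cup\{\infty\}$, with $\Phi(\infty)=0$ and $\Phi(1)=H-1$.

The image of $\Omega$ under $1+1/\Phi$ is open and connected, and it contains $\infty$. By hypothesis it misses the eigenvalues of the chain walks, which are dense in the boundary of $E_\tau$. It therefore misses all of $E_\tau$:
$$1+(1-\lambda)\Phi(z)\ne0\qquad(z\in\Omega,\ \lambda\in E_\tau).\tag{10}$$
Together with Proposition 2, this proves item 2 for any kernel that satisfies (2).

Write $1+1/\Phi=\psi(w)$ with $|w|>1$, and let $y=(w+1)/(w-1)$. The function $y$ is analytic on $\Omega$, has positive real part, is real on the real axis, and equals $1$ at $\infty$. Substitution gives
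$$\Phi=\frac{y^2-1}{2(1+\tau y)}.$$
Thus $y(1)\ge2\tau(H-1)$, and (9) yields
$$y(z_0)\ge2\tau(H-1)\frac{1+\varepsilon}{K+1+\varepsilon}.$$
Since $\tau^2H\to\infty$, we have $\Phi(z_0)=(1-o(1))\,y(z_0)/(2\tau)$. Our choice of $K$ makes $\frac{1+\varepsilon}{K+1+\varepsilon}>\frac1{K-2}$. So for large $H$,
$$\Phi(z_0)\ge\frac H{K-2}.\tag{11}$$

By (10) with real $\lambda$, the function $\Phi$ omits $(-\infty,-\frac12]$. Applying (9) to $\sqrt{1+2\Phi}$ gives $|\Phi|\le3H^2$ on $|z|\ge1$. Cauchy's estimate then gives $|\Phi'|\le3H^3$ on $|z|=R$.

Fix a prime $M\in[H^4,2H^4]$. Call $R\zeta$ a *grid point* if $\zeta$ is a primitive $M$-th root of unity. Moving a point of the circle $|z|=R$ to its nearest grid point changes $\Phi$ by $O(1/H)$.

### B.2 Two frequencies

By (11) and the maximum principle, there is a grid point $z_2=R\zeta_2$ with
$$|\Phi(z_2)|\ge H/K.\tag{12}$$
This is the frequency that survives the return path.

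To find an amplified frequency, let $\vartheta=L^{-3/2}$ and $c=\frac12+\vartheta$. Suppose that $|\arg(c+\Phi)|\le\frac\pi2+\vartheta$ on the whole circle $|z|=R$. The function $F=(1+\Phi/c)^{\pi/(\pi+2\vartheta)}$ is analytic on $\Omega$, and by the minimum principle it has nonnegative real part on $|z|\ge R$. Since $\vartheta L\to0$, (9) gives
$$\Phi(z_0)\le c\Big(\frac{z_0+R}{z_0-R}\Big)^{1+2\vartheta/\pi}=(1+o(1))\frac H{K-1},$$
which contradicts (11).

At some point of the circle, therefore, $-\operatorname{Re}(c+\Phi)\ge|c+\Phi|\sin\vartheta$. This implies
$$-\operatorname{Re}\Phi-\tfrac12\ge|\Phi|\sin\vartheta+\vartheta/4.$$
Passing to the nearest grid point $z_1=R\zeta_1$, we obtain
$$X:=-\operatorname{Re}\Phi(z_1)-\tfrac12\ \ge\ |\Phi(z_1)|\sin\vartheta.$$
Set $\sigma=1/(1+X)\in[1/(4H^2),1]$ and $\delta=(1-\cos\vartheta)/4=\Theta(L^{-3})$. Then
$$\Big|1+\frac1{\sigma\Phi(z_1)}\Big|=\Big(1-\frac{X(1+X)}{|\Phi(z_1)|^2}\Big)^{1/2}\le\cos\vartheta=1-4\delta.\tag{13}$$

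### B.3 The amplifier and the return path

Block 1, the amplifier, has the parameters
$$p_1=\frac\sigma{1+\delta},\qquad q_1=\delta p_1,\qquad n_1=\lceil30L/\delta\rceil,\qquad c_1=H^{15}.$$
Block 2, the return path, has
$$p_2=q_2=\frac12,\qquad n_2=1+\Big\lceil\frac{n_1\log(1/\delta)}{\log(1/b)}\Big\rceil,\qquad c_2=1.$$
We have $n_1=O(L^4)$. Since $\log(1/b)\ge2\tau$, we also have $n_2=O(\sqrt H\log L)$.

For $i=1,2$, define $u_i$ backwards from $u_i(n_i+1)=0$ and $u_i(n_i)=c_i$ by
$$p_iu_i(\ell-1)+q_iu_i(\ell+1)-(p_i+q_i)u_i(\ell)=\frac{u_i(\ell)}{\Phi(z_i)},\qquad1\le\ell\le n_i.\tag{14}$$

In block 1, (13) gives
$$|u_1(\ell-1)|\le(1-3\delta)|u_1(\ell)|+\delta|u_1(\ell+1)|.$$
By induction, $|u_1(n_1-j)|\le(1-\delta)^jc_1$. Hence $|u_1(0)|\le H^{-15}$.

In block 2, $u_2(0)=U_{n_2}(1+1/\Phi(z_2))$, where $U_n$ is the Chebyshev polynomial of the second kind. Its Taylor coefficients at $1$ are nonnegative, so (12) gives
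$$|u_2(0)|\le U_{n_2}(1+K/H)\le(n_2+1)\,e^{n_2\sqrt{2K/H}}\le H.$$

Let $i'=3-i$ denote the other block, and put $\eta_0=(1-b)/(2M)$. As $1-b\ge\tau$, we have $\eta_0/M^2\ge H^{-13}$ for large $H$. Hence $|u_i(0)|\le\eta_0c_{i'}/M^2$ for both blocks, and the weights
$$\eta_i(j)=\eta_0+\operatorname{Re}\big(\zeta_i^{\,j}u_i(0)\big)/c_{i'},\qquad j\in\mathbb Z_M,\tag{15}$$
lie between $\eta_0(1-M^{-2})$ and $\eta_0(1+M^{-2})$.

### B.4 The MDP

Arrange the *layers* $(1,1),\dots,(1,n_1),(2,1),\dots,(2,n_2)$ in a cycle. A state $(i,\ell,m)$ consists of a layer $(i,\ell)$ and a label $m\in\mathbb Z_M$. The actions are $a\in\mathbb Z_M$.

From $(i,\ell,m)$, the process moves to the previous layer with probability $p_i$, moves to the next layer with probability $q_i$, and otherwise stays. The label changes only when the block changes:

- On a forward move from $\ell=n_i$, the new label is uniform.
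- On a backward move from $\ell=1$, the new label is $a$ with probability $\eta_i(m-a)$, and is uniform otherwise.

Let $\mu$ be constant on each layer. Suppose that a layer of block $i$ has weight $\mu^-$, and the next layer lies in block $j$ and has weight $\mu^+$. We require
$$\mu^+p_j=\chi\,\mu^-q_i,$$
where $\chi=\delta^{-n_1/(n_2-1)}\in[1,1/b]$ if $i=j=2$, and $\chi=1$ otherwise. The ratios $\mu^+/\mu^-$ multiply to $\delta^{n_1}\delta^{-n_1}=1$ around the cycle, so such a $\mu$ exists.

Within a block, the two probability flows along an edge have ratio $\chi$. Between blocks, their ratio lies in $[1-2\eta_0,\,1+2M\eta_0]\subseteq[b,1/b]$. Thus (2) holds. It also holds for the chain $P_0$ of layers, which does not depend on the actions.

There are $M(n_1+n_2)\le H^5$ states, and
$$\log(1/\mu_{\min})=O\big(L+n_1\log(1/\delta)\big)\le L^5.$$
This proves item 1.

### B.5 A growing wave

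First take $r=0$, and let $(GV)(x)=\max_a\sum_y\mathcal P(y|x,a)V(y)-V(x)$. Then $\mathrm{BR}(V)=\gamma GV-(1-\gamma)V$. Writing $D_j$ for the coefficients of $D$, the iteration (5) becomes
$$\sum_jD_jV_{k+j}=\gamma\sum_jB_j\,GV_{k+j}.\tag{16}$$

Define $g$ on layers by $g(i,1)=p_i\eta_0c_{i'}$ and $g=0$ elsewhere. By (10) and Proposition 2, there is a real vector $v$ with
$$v=\Phi(R)\,[(P_0-\mathbf I)v+g].\tag{17}$$
We show that (16) is solved by
$$Z_k(i,\ell,m)=R^k\Big[v(i,\ell)+\operatorname{Re}\big(\zeta_i^{\,k+m}u_i(\ell)\big)\Big].$$

The oscillating term averages to zero under a uniform label. On a forward move between blocks, this agrees with $u_i(n_i+1)=0$. On a backward move from $(i,1,m)$ under action $a$, the oscillating term has expectation
$$R^k\,\eta_i(m-a)\,c_{i'}\operatorname{Re}\zeta_{i'}^{\,k+a}.$$
For $a\ne-k$, we have $\operatorname{Re}\zeta_{i'}^{\,k+a}\le\cos(2\pi/M)\le1-8M^{-2}$. By the bounds on $\eta_i$, the unique maximizing action is $a=-k$, and its margin is at least a fixed positive multiple of $R^k$. By (15), the maximum equals
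$$R^k\big[\eta_0c_{i'}+\operatorname{Re}\big(\zeta_i^{\,k+m}u_i(0)\big)\big].$$
The maximization has thus converted the frequency of block $i'$ into the boundary input that block $i$ needs.

Using (14), we get at every state
$$GZ_k(i,\ell,m)=R^k\,[(P_0-\mathbf I)v+g](i,\ell)+\operatorname{Re}\Big(z_i^k\,\frac{\zeta_i^mu_i(\ell)}{\Phi(z_i)}\Big).$$
Since $D(z)\Phi(z)=\gamma B(z)$, this identity and (17) verify (16) separately at $z=R$ and $z=z_i$. On layer $(2,n_2)$, the maximum of $Z_k$ exceeds its mean by $R^k$. Hence $\|Z_k\|_\infty\ge R^k/2$.

Finally, let $r$ be arbitrary. Let $\pi_k$ choose $a=-k$ on the two layers with $\ell=1$, and a reward-maximizing action elsewhere. Replacing each $T^*V_k$ by $T^{\pi_k}V_k$ makes (5) an affine recursion of period $M$, whose homogeneous part is solved by $(Z_k)$.

This recursion has a solution $(Y_k)$ of at most polynomial growth. To obtain it, consider the affine map over one period. Start at zero on the generalized eigenspace of the eigenvalue $1$ of its linear part, and at the fixed point on the complementary invariant subspace.

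For a large constant $C$, the margins of order $CR^k$ make $\pi_k$ greedy for $CZ_k+Y_k$ at every $k$. This sequence therefore solves (5) with $T^*$. For large $C$, its norm is at least $R^k$ for all $k$. This proves item 3. □

## C Convergence for Control: Proofs

*Proof of Proposition 5.* By (1), the sequence $f_k=(V_k-V^*)/\gamma_\tau^k$ satisfies (8) with a time-varying matrix $P_k=\mathcal P^{\pi_k}$. For $x\sim y$, let $w_k(x,y)=f_k(y)-bf_{k-1}(x)$. Then
$$w_{k+1}(x,y)=\sum_{z\sim y}\big[(1+b)P_k(z|y)-b\,\mathbb 1\{z=x\}\big]\,w_k(y,z).$$
The coefficients sum to one. They are nonnegative because $P_k(x|y)\ge\frac{1-\tau}2=\frac b{1+b}$. Hence $\|w_k\|_\infty\le\|w_0\|_\infty\le2\|f_0\|_\infty$. It follows that $\|f_k\|_\infty\le\|f_{k-1}\|_\infty+2\|f_0\|_\infty$, and induction completes the proof. □

*Proof of Theorem 6.* Here $\|\cdot\|$ denotes $\|\cdot\|_{2,\mu}$ and its operator norm.

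**A common reversible part.** For $x\ne y$, let
$$C(x,y)=\max_a\max\{\mu(x)\mathcal P(y|x,a),\ \mu(y)\mathcal P(x|y,a)\}.$$
For every action, $0\le\sqrt{C(x,y)}-\sqrt{\mu(x)\mathcal P(y|x,a)}\le2\xi(x,y)$. This gives
$$0\le C(x,y)-\mu(x)\mathcal P(y|x,a)\le4\xi(x,y)\sqrt{C(x,y)}.\tag{18}$$
By (6) and Minkowski's inequality, it also gives $\sum_{y\ne x}C(x,y)\le(1+2\Delta)^2\mu(x)$.

Define
$$(\mathcal Lf)(x)=\frac1{3\mu(x)}\sum_{y\ne x}C(x,y)\big(f(x)-f(y)\big).$$
This operator is self-adjoint in $L^2(\mu)$, with spectrum in $[0,\frac23(1+2\Delta)^2]\subseteq[0,1]$, and
$$\|\mathcal L^{1/2}f\|^2=\frac16\sum_{x\ne y}C(x,y)\big(f(x)-f(y)\big)^2.$$
For a stochastic policy $\pi$, write $\frac13(2\mathbf I+\mathcal P^\pi)=\mathbf I-\mathcal L+N^\pi$. By (18), (6), and the Cauchy–Schwarz inequality,
$$|N^\pi f(x)|^2\le\frac{16\Delta^2}{9\mu(x)}\sum_{y\ne x}C(x,y)\big(f(x)-f(y)\big)^2.$$
Summing against $\mu$ yields
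$$\|N^\pi f\|\le4\Delta\,\|\mathcal L^{1/2}f\|.\tag{19}$$

**The inner loop.** By (1), $SV-SV'=\gamma'(\mathbf I-\mathcal L+N^\pi)(V-V')$ for some $\pi$. So $S$ is a $\gamma'$-contraction in the supremum norm. Let $\hat V$ be its fixed point, and put
$$\rho=\frac{\gamma'\kappa}2\le\frac1{1+\sqrt\nu},\qquad f_k=\frac{V_k-\hat V}{\rho^k}.$$
Since $\kappa-1=\rho^2$, step 2 becomes
$$f_{k+1}=2(\mathbf I-\mathcal L)f_k-f_{k-1}+2N^{\pi_k}f_k,\qquad f_{-1}=\rho f_0.$$
Writing $\mathbf U_j=U_j(\mathbf I-\mathcal L)$, with $\mathbf U_{-1}=0$, we obtain
$$f_k=(\mathbf U_k-\rho\mathbf U_{k-1})f_0+2\sum_{j=0}^{k-1}\mathbf U_{k-1-j}N^{\pi_j}f_j.$$

For $t\in[0,1]$, we have $|U_j(t)|\le j+1$ and $\sqrt{1-t}\,|U_j(t)|\le1$. Thus $\|\mathbf U_j\|\le j+1$ and $\|\mathcal L^{1/2}\mathbf U_j\|\le1$. Define
$$s_k=2\|f_0\|+8\Delta\sum_{j=0}^{k-1}\|\mathcal L^{1/2}f_j\|.$$
By (19), $\|\mathcal L^{1/2}f_k\|\le s_k$ and $\|f_k\|\le(k+1)s_k$. The first inequality gives $s_{k+1}\le(1+8\Delta)s_k$.

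Because $\nu\ge\theta$, we have $16\Delta\le\sqrt\nu$, and so $\rho(1+8\Delta)\le1-\sqrt\nu/4$. Therefore
$$\|V_k-\hat V\|\le2(k+1)\,e^{-k\sqrt\nu/4}\,\|\bar V-\hat V\|.\tag{20}$$

If $\theta=0$ and $\Delta\le1/(28\sqrt H)$, then $\hat V=V^*$ and $\nu\ge1/(3H)$. The inequality $16\Delta\le\sqrt\nu$ still holds, so (20) proves the second claim.

**The outer loop.** Now let $\theta=256\Delta^2\le\frac12$. Then
$$\frac1{6H}\le\nu-\theta\le\frac1H.$$
For every $V$, the contraction property gives
$$\nu\|V-\hat V\|_\infty\le\|SV-V\|_\infty\le2\|V-\hat V\|_\infty.$$
Combining this with (20) and $\|\cdot\|_\infty\le\mu_{\min}^{-1/2}\|\cdot\|$, we see that step 2 stops after $O(\nu^{-1/2}\log(2H/\mu_{\min}))$ iterations. When it stops,
$$\|V_k-\hat V\|_\infty\le\frac1{24H}\|\bar V-\hat V\|_\infty.$$

Since $SV^*=V^*+\theta(\bar V-V^*)$, we have $\|\hat V-V^*\|_\infty\le(\theta/\nu)\|\bar V-V^*\|_\infty$. In particular, $\|\bar V-\hat V\|_\infty\le2\|\bar V-V^*\|_\infty$. Each round thus multiplies the error of the anchor by at most
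$$\frac\theta\nu+\frac1{12H}\le1-\frac1{12H\nu}.$$
Hence $O(H\nu\log\frac1\epsilon)$ rounds suffice. The total number of backups is
$$O\Big(H\sqrt\nu\,\log\frac{2H}{\mu_{\min}}\,\log\frac1\epsilon\Big),$$
and $\sqrt\nu\le16\Delta+H^{-1/2}$. □
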